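\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\lo}{\underline{\xi}}
\newcommand{\up}{\overline{\xi}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{A Short Proof of the Sinha--Kumar Safe-Consensus Theorem Under
Asymmetric Input and Time-Varying Output Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the safe-consensus theorem of Sinha and
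Kumar. The theorem concerns single-integrator agents with asymmetric actuator
dynamics that communicate over a connected undirected graph and share a moving
safe interval and a reference inside it. Under regularity assumptions on these
data, and for compact initial sets meeting explicit gain and interiority
conditions, it asserts completeness, bounded signals, strict input and output
admissibility, and exponential synchronization. The proof given here constructs
the solution on the whole time axis at once. One coefficient of the error
dynamics is truncated, which makes these dynamics globally Lipschitz, and the
decay estimate shows that the truncation has no effect. Each output is then
recovered as a convex combination of the endpoints of the safe interval, and
differentiating this combination bounds the input. No exit time, continuation
argument, or estimate of the distance to the boundary is needed. The controller,
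the hypotheses, and the constants are those of the original theorem.
\end{abstract}

\section{Introduction}\label{sec:introduction}

\IEEEPARstart{C}{onsensus} protocols \cite{OlfatiSaber2007} for physical agents
have to respect limits on both inputs and outputs. Sinha and Kumar
\cite{SinhaKumar2026} recently proposed a distributed controller for this
purpose, which couples a logarithmic barrier coordinate with the actuator model
of \cite{Kumar2025}. Their main result \cite[Theorem~2]{SinhaKumar2026} states
that, under a gain condition and an interiority condition, the agents
synchronize to a prescribed trajectory without violating either limit.

The difficulty in proving such a result is that the feedback is singular on the
boundary of the admissible set. The customary treatment in funnel and
prescribed-performance control takes a maximal solution, shows that it stays
away from the boundary, and invokes a continuation theorem; see, for instance,
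\cite{Berger2021,Mehdifar2022}. The proof in \cite{SinhaKumar2026}, which is the
only earlier proof of this theorem known to us, follows that route. It also has
to resolve a circularity. Its Lyapunov inequality is derived for bounded barrier
coordinates, while the bound on these coordinates comes from the Lyapunov
inequality. The argument therefore tracks three times: the end of the maximal
interval, the exit from the safe interval, and the exit from a slab in barrier
coordinates. It then estimates the clearance from the boundary and uses this
clearance to bound a singular drift term.

The present paper proceeds in the opposite direction. It first produces error
signals on $[0,\infty)$ from an equation without singularities, and then builds
the outputs and inputs from them. The contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem~2]{SinhaKumar2026} in full. A single truncation
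replaces the arguments about all three times. Beyond calculus, only the
Picard--Lindel\"of theorem is used.
\item We write the virtual input as a convex combination of the endpoint
velocities plus a feedback term. This identity removes the clearance and drift
estimates, and makes the input a polynomial in bounded signals with bounded
derivatives.
\item We note that the same proof works with half the gain threshold and with
separate tests for the two actuator limits.
\end{itemize}

Several ingredients are borrowed. The error cascade, the quadratic Lyapunov
estimate, the inverse barrier map, and the bounds on its slope all appear in
\cite{SinhaKumar2026}; they are derived again below. Truncating a nonlinearity
outside a region of interest is a classical device for differential equations,
and it is related to the use of saturation in semiglobal output feedback
\cite{Esfandiari1992,TeelPraly1994}. Here it enters only the proof and leaves the
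controller untouched. Representing a constrained signal as a sigmoid of a free
one is also well established \cite{Bechlioulis2008,GraichenPetit2009}, and the
same combination of endpoint velocities occurs in the normalized dynamics of
\cite[(16a)]{Mehdifar2022}. What is new is the shorter proof assembled from
these devices.

\section{Problem Formulation}\label{sec:problem}

We recall the setting of \cite{SinhaKumar2026}. The Euclidean norm is written
$\|\cdot\|$, and bold letters stack the scalar variables of the agents
$i\in\mathcal{V}:=\{1,\dots,N\}$. The communication graph has weights
$a_{ij}\ge0$ with $a_{ii}=0$, degrees $d_i:=\sum_j a_{ij}$, and Laplacian $L$
given by $(L\by)_i=\sum_j a_{ij}(y_i-y_j)$.

\begin{assumption}\label{ass:graph}
The weights satisfy $a_{ij}=a_{ji}$ and define a connected graph.
\end{assumption}

In particular, every $\by\in\mathbb{R}^N$ satisfies
$\by^{\top}L\by=\frac12\sum_{i,j}a_{ij}(y_i-y_j)^2\ge0$ and
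$|(L\by)_i|\le2d_i\|\by\|$. The output $x_i$, the realized input $u_i$, and the
command $v_i$ of agent $i$ are related by
\begin{align}
\dot x_i=u_i,\qquad
\dot u_i=p_{1,i}\,\sigma_i(u_i)\,v_i-p_{2,i}u_i, \label{eq:plant}
\end{align}
where $\sigma_i(u):=1-(u/\overline u_i)^{\gamma_i}$ for $u>0$ and
$\sigma_i(u):=1-(u/\underline u_i)^{\gamma_i}$ for $u\le0$.

\begin{assumption}\label{ass:actuator}
Every agent has $p_{1,i},p_{2,i}>0$, limits $\underline u_i<0<\overline u_i$,
and a positive even exponent $\gamma_i$.
\end{assumption}

Thus $\sigma_i$ is continuous and positive on
$\mathcal{U}_i:=(\underline u_i,\overline u_i)$. Let
$\mathcal{U}:=\mathcal{U}_1\times\dots\times\mathcal{U}_N$. The output $x_i$ has
to stay in an interval $\mathcal{X}_i(t)=(\underline x_i(t),\overline x_i(t))$.

\begin{assumption}\label{ass:core}
There is a core interval $\Omega(t)=(\lo(t),\up(t))$ with
$\underline x_i<\lo<\up<\overline x_i$ for all $i$ and $t\ge0$. The reference
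$x^\star(t)$ lies in $\Omega(t)$, and
$z^\star:=\ln\big((x^\star-\lo)/(\up-x^\star)\big)$. The functions $\lo$, $\up$,
and $z^\star$ are $C^2$ on $[0,\infty)$ and are bounded together with their
first two derivatives. With $w:=\up-\lo$, there are positive constants such
that, at all times,
\begin{gather*}
\delta_\xi\le w\le\Delta_\xi,\qquad
|\dot{\lo}|+|\dot{\up}|\le\bar d_\xi,\\
|z^\star|\le\bar z_\star,\qquad |\dot z^\star|\le\bar d_\star.
\end{gather*}
\end{assumption}

Fix gains $k_z,\kappa,c_1,\dots,c_N>0$. For $\bx\in\Omega(t)^N$, the controller
of \cite{SinhaKumar2026} is built from
\begin{gather}
z_i:=\ln\frac{x_i-\lo}{\up-x_i},\qquad \zeta_i:=z_i-z^\star,\label{eq:z}\\
b_i:=\frac{w}{(x_i-\lo)(\up-x_i)},\quad
h_i:=-\frac{\dot{\lo}}{x_i-\lo}-\frac{\dot{\up}}{\up-x_i},\label{eq:bh}\\
\beta_i:=\dot z^\star-k_z(L\bz)_i-\kappa\zeta_i,\label{eq:beta}\\
\alpha_i:=(\beta_i-h_i)/b_i,\qquad \varepsilon_i:=u_i-\alpha_i.
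\label{eq:alpha}
\end{gather}
The drift $h_i$ is denoted $d_i(x_i,t)$ in \cite{SinhaKumar2026}. With
$\dot\alpha_i:=\partial_t\alpha_i+\sum_j u_j\,\partial_{x_j}\alpha_i$, the
command is
\begin{align}
v_i=\frac{p_{2,i}u_i+\dot\alpha_i-c_i\varepsilon_i}{p_{1,i}\,\sigma_i(u_i)}.
\label{eq:v}
\end{align}
This law is distributed, since it involves only $t$, $x_i$, $u_i$, and the
differences $x_j-x_i$ and $u_j-u_i$ with $a_{ij}>0$. The closed loop
\eqref{eq:plant}, \eqref{eq:v} is defined for $\bx\in\Omega(t)^N$ and
$\bu\in\mathcal{U}$, where it reads
\begin{align}
\dot x_i=u_i,\qquad \dot u_i=\dot\alpha_i-c_i(u_i-\alpha_i).\label{eq:closed}
\end{align}
On that domain, the right-hand side of \eqref{eq:closed} and its partial
derivatives in $(\bx,\bu)$ are continuous. Hence it is locally Lipschitz in
$(\bx,\bu)$.

\begin{problem}[Safe consensus on a compact set]\label{prob:safe}
Given a compact set $\K\subset\Omega(0)^N\times\mathcal{U}$, find a distributed
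controller for which every solution starting in $\K$ is complete (that is,
defined on $[0,\infty)$), has bounded signals, keeps
$x_i(t)\in\mathcal{X}_i(t)$ and $u_i(t)\in\mathcal{U}_i$, and satisfies
$x_i(t)-x_j(t)\to0$ for all $i,j$.
\end{problem}

We use the Picard--Lindel\"of theorem in the following form
\cite[Theorems~3.1 and~3.2]{Khalil2002}. Let $f$ be continuous on a relatively
open subset of $[0,\infty)\times\mathbb{R}^n$. If $f$ is locally Lipschitz in
$\by$, then two solutions of $\dot{\by}=f(t,\by)$ with the same initial value
agree on their common interval. If $f$ is defined on all of
$[0,\infty)\times\mathbb{R}^n$ and is globally Lipschitz in $\by$, uniformly in
$t$, then every initial value has a solution on $[0,\infty)$.

\section{Main Results}\label{sec:main}

We first express the controller through the logistic function
$s(z):=1/(1+e^{-z})$, which satisfies $0<s'=s(1-s)\le\frac14$.

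\begin{lemma}\label{lem:logistic}
Let Assumption~\ref{ass:core} hold, let $t\ge0$ and $\mathbf z\in\mathbb{R}^N$,
and put $\rho_i:=s(z_i)$. The unique point of $\Omega(t)^N$ with barrier
coordinates $\mathbf z$ is given by
\begin{align}
x_i=(1-\rho_i)\lo+\rho_i\up.\label{eq:x}
\end{align}
At this point,
\begin{align}
b_i&=\frac{1}{w\rho_i(1-\rho_i)}=\frac{2+2\cosh z_i}{w},\label{eq:b}\\
\alpha_i&=(1-\rho_i)\dot{\lo}+\rho_i\dot{\up}+w\rho_i(1-\rho_i)\beta_i.
\label{eq:convex}
\end{align}
\end{lemma}

\begin{proof}
Solving \eqref{eq:z} for $x_i$ gives \eqref{eq:x}, so that $x_i-\lo=w\rho_i>0$
and $\up-x_i=w(1-\rho_i)>0$. Substitute these two expressions into
\eqref{eq:bh} and \eqref{eq:alpha}, and note that
$1/(\rho_i(1-\rho_i))=(1+e^{-z_i})(1+e^{z_i})$.
\end{proof}

\begin{theorem}[Sinha and Kumar {\cite[Theorem~2]{SinhaKumar2026}}]
\label{thm:main}
Let Assumptions~\ref{ass:graph}--\ref{ass:core} hold, and let
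$\K\subset\Omega(0)^N\times\mathcal{U}$ be compact. Write $\bz_0,\be_0$ for the
values of $\bz,\be$ at $t=0$ and $(\bx_0,\bu_0)\in\K$, and set
\begin{gather*}
S_\K:=\sup_{\K}\big(\|\bz_0\|^2+\|\be_0\|^2\big)^{1/2},\qquad
M_\K:=\bar z_\star+S_\K,\\
\bar b_\K:=2(1+e^{M_\K})/\delta_\xi,\qquad \bar d_\K:=\bar d_\xi\,\bar b_\K,\\
\bar\beta_{i,\K}:=\bar d_\star+(2k_zd_i+\kappa)S_\K,\\
r_{i,\K}:=\tfrac14\Delta_\xi\big(\bar\beta_{i,\K}+\bar d_\K\big)+S_\K.
\end{gather*}
Suppose that the gain and interiority conditions
\begin{gather}
c_{\min}:=\min_i c_i>\bar b_\K^2/(2\kappa),\label{eq:gain}\\
r_{i,\K}<\min\{\overline u_i,-\underline u_i\},\quad i\in\mathcal{V},
\label{eq:interior}
\end{gather}
are met. Then the closed loop \eqref{eq:plant}, \eqref{eq:v} has a unique
complete solution from each point of $\K$, and for all $i,j\in\mathcal{V}$ and
$t\ge0$:
\begin{enumerate}
\item $x_i(t)\in\Omega(t)\subseteq\mathcal{X}_i(t)$ and
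$u_i(t)\in\mathcal{U}_i$;
\item $\varepsilon_i(t)=e^{-c_it}\varepsilon_i(0)$;
\item with $\eta_{\mathrm s}:=\min\{\kappa,\,2c_{\min}-\bar b_\K^2/\kappa\}>0$,
\begin{align*}
\|\bz(t)\|^2+\|\be(t)\|^2\le
e^{-\eta_{\mathrm s}t}\big(\|\bz_0\|^2+\|\be_0\|^2\big);
\end{align*}
\item $x_i(t)-x^\star(t)\to0$ and $x_i(t)-x_j(t)\to0$ as $t\to\infty$;
\item $v_i$ and all other closed-loop signals are bounded on $[0,\infty)$.
\end{enumerate}
In particular, \eqref{eq:v} solves Problem~\ref{prob:safe} on $\K$.
\end{theorem}

\begin{proof}
Fix $(\bx_0,\bu_0)\in\K$ and drop the subscript $\K$. We construct functions
$\bz$ and $\be$ on $[0,\infty)$, and then show that they are the errors of a
closed-loop solution.

\emph{Step 1: The errors.} Define
$\varepsilon_i(t):=e^{-c_it}\varepsilon_{0,i}$, and consider the equation
\begin{align}
\dot\zeta_i&=-k_z(L\bz)_i-\kappa\zeta_i+\hat b_i\,\varepsilon_i(t),
\qquad \bz(0)=\bz_0,\label{eq:truncated}\\
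\hat b_i&:=\frac{2+2\cosh\big(\min\{|z^\star+\zeta_i|,M\}\big)}{w}
\in(0,\bar b\,].\nonumber
\end{align}
Since $|\varepsilon_i|\le S$ and $\hat b_i$ has Lipschitz constant
$(\sinh M)/\delta_\xi$ in $\zeta_i$, the right-hand side is globally Lipschitz
in $\bz$, uniformly in $t$. So \eqref{eq:truncated} has a solution on
$[0,\infty)$. For $E:=\|\bz\|^2+\|\be\|^2$, the inequalities
$\bz^\top L\bz\ge0$ and
$2\bar b\|\bz\|\|\be\|\le\kappa\|\bz\|^2+(\bar b^2/\kappa)\|\be\|^2$ give
\begin{align}
\dot E\le-2\kappa\|\bz\|^2+2\bar b\|\bz\|\|\be\|-2c_{\min}\|\be\|^2
\le-\eta_{\mathrm s}E.\label{eq:energy}
\end{align}
By \eqref{eq:gain}, $\eta_{\mathrm s}>0$, so
$E(t)\le e^{-\eta_{\mathrm s}t}E(0)\le S^2$. Therefore $z_i:=z^\star+\zeta_i$
satisfies $|z_i|\le M$ at all times.

\emph{Step 2: The solution.} Define $x_i(t)\in\Omega(t)$ by \eqref{eq:x}, and
let $u_i:=\dot x_i$. Since $|z_i|\le M$, \eqref{eq:b} gives $\hat b_i=b_i$, and
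\eqref{eq:truncated} becomes $\dot z_i=\beta_i+b_i\varepsilon_i$.
Differentiating \eqref{eq:x} and using \eqref{eq:b} and \eqref{eq:convex}, we
find
\begin{align}
u_i=(1-\rho_i)\dot{\lo}+\rho_i\dot{\up}+w\rho_i(1-\rho_i)\dot z_i
=\alpha_i+\varepsilon_i.\label{eq:u}
\end{align}
By \eqref{eq:beta} and $\|\bz\|\le S$, we have $|\beta_i|\le\bar\beta_i$. Hence
\eqref{eq:convex} yields
\begin{align}
|u_i|\le\bar d_\xi+\tfrac14\Delta_\xi\bar\beta_i+S\le r_i,\label{eq:ubound}
\end{align}
where the last step uses $\Delta_\xi\bar b\ge4$. By \eqref{eq:interior},
$u_i(t)\in\mathcal{U}_i$. Lemma~\ref{lem:logistic} gives $\bx(0)=\bx_0$, and then
\eqref{eq:u} gives $\bu(0)=\bu_0$ and
$\dot u_i=\dot\alpha_i-c_i(u_i-\alpha_i)$. So $(\bx,\bu)$ is a complete solution
of \eqref{eq:closed} with errors $\bz$ and $\be$. It is unique because
\eqref{eq:closed} is locally Lipschitz. This proves 1)--3).

\emph{Step 3: Convergence and boundedness.} Property 4) follows from 3) and
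\begin{align*}
|x_i-x^\star|=w\,|s(z_i)-s(z^\star)|\le\tfrac14\Delta_\xi|\zeta_i|.
\end{align*}
The following signals are bounded and have bounded derivatives: $\lo$, $\up$,
$z^\star$, $\dot{\lo}$, $\dot{\up}$, $\dot z^\star$ by
Assumption~\ref{ass:core}; $\varepsilon_j$ and $\zeta_j$ by Step~1 and
\eqref{eq:truncated}; and $\rho_j$ because $|\dot\rho_j|\le|\dot z_j|/4$. The
signals $x_i,z_i,\beta_i,\alpha_i,u_i$ are polynomials in these, so they too are
bounded with bounded derivatives. Also $0<b_i\le\bar b$, and so
$h_i=\beta_i-b_i\alpha_i$ is bounded. Finally, $\sigma_i$ has a positive minimum
on $[-r_i,r_i]\subset\mathcal{U}_i$, so
$v_i=(\dot u_i+p_{2,i}u_i)/(p_{1,i}\sigma_i(u_i))$ is bounded. This proves 5).
\end{proof}

\begin{remark}
The bound $\hat b_i\le\bar b_\K$ holds by definition, so \eqref{eq:energy}
requires no prior knowledge of the trajectory. This is why no exit time appears.
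The hypotheses allow $|z_i|=M_\K$, even at $t=0$. A first-exit argument has to
attend to this case, whereas here it is harmless because $\hat b_i=b_i$ on the
closed slab. Likewise, the singular denominators of $h_i$ and $b_i$ cancel in
\eqref{eq:convex}. Bounding $h_i$ and $1/b_i$ separately is what calls for a
clearance estimate in \cite{SinhaKumar2026}, and it is the origin of the
exponential term in $r_{i,\K}$.
\end{remark}

\begin{remark}
Condition \eqref{eq:interior} restricts $\K$ and cannot always be met by tuning
the gains, because $r_{i,\K}\ge\|\bz_0\|$ and $\bz_0$ does not depend on them.
Connectivity of the graph is not used in the proof, since every agent is pinned
to the reference.
\end{remark}

The following by-product is not needed for Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:weaker}
In the setting of Theorem~\ref{thm:main}, let
$\nu_-:=\inf_t\min\{\dot{\lo},\dot{\up}\}$,
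$\nu_+:=\sup_t\max\{\dot{\lo},\dot{\up}\}$, and
$q_i:=\frac14\Delta_\xi\bar\beta_{i,\K}+S_\K$. Replace \eqref{eq:gain} and
\eqref{eq:interior} by the weaker conditions
\begin{align*}
c_{\min}>\bar b_\K^2/(4\kappa),\qquad
[\nu_--q_i,\ \nu_++q_i]\subset\mathcal{U}_i,\quad i\in\mathcal{V}.
\end{align*}
Then all conclusions hold with $\eta_{\mathrm s}$ replaced by
\begin{align*}
\mu:=\kappa+c_{\min}-\sqrt{(\kappa-c_{\min})^2+\bar b_\K^2}>0.
\end{align*}
\end{corollary}

\begin{proof}
The number $\mu$ is the least eigenvalue of
$\left[\begin{smallmatrix}2\kappa&-\bar b_\K\\
-\bar b_\K&2c_{\min}\end{smallmatrix}\right]$, and it is positive because
$4\kappa c_{\min}>\bar b_\K^2$. The middle expression in \eqref{eq:energy} is
therefore at most $-\mu E$. By \eqref{eq:convex} and \eqref{eq:u}, $u_i$ stays in
the compact interval $[\nu_--q_i,\nu_++q_i]$, which takes the place of
$[-r_i,r_i]$ in Steps~2 and~3. The new input condition follows from
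\eqref{eq:interior}, because $|\nu_\pm|\le\bar d_\xi$ and
$\bar d_\xi+q_i\le r_{i,\K}$ as in \eqref{eq:ubound}.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

The safe-consensus theorem of \cite{SinhaKumar2026} was proved, with its original
hypotheses and constants, by solving a truncated error equation and mapping its
solution into the safe interval. Completeness and output safety then hold by
construction, and the input bound follows from one differentiation. The
controller is unchanged, so the simulations in \cite{SinhaKumar2026} concern the
same closed loop, and no new ones are reported.

\end{document}
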